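\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\epr}{\hfill $\Box$\medskip}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Marginally stable means on curved arrays of compositions:\\ a characterization and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the whole simplex with $p\geq 3$ parts, reflexivity, continuity and marginal stability single out the weighted arithmetic means. We determine how far this characterization extends when both the data and their mean are confined to a smaller, possibly curved, array of compositions. The array is assumed to be path-connected and such that any $r\geq 2$ parts can be varied independently. No smoothness is required. First, every mean that satisfies the three axioms and stays in the array is, part by part, a weighted quasi-arithmetic mean whose inverse generator is a polynomial of degree at most $\lfloor (p-2)/(r-1)\rfloor$. Second, explicit arrays attain this degree for all $2\leq r\leq p-1$. Such means must therefore be weighted arithmetic means when $p<2r$, and need not be when $p\geq 2r$. Third, if a nontrivial log-contrast is constant on the array and no proper group of parts has a constant total, the only such means are those that copy one fixed sample. The proofs rest on a univariate characterization that assumes neither monotonicity nor any identity of the associative type.
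\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is concerned with the domain on which the axioms for a compositional mean are imposed. A composition with $p$ parts is a point $\bx=(x^1,\dots,x^p)$ of the simplex
$$\BS^{p-1}=\{\bx\in\BR^p:\ x^k\geq 0 \hbox{ for all } k,\ x^1+\cdots+x^p=1\}.$$
A mean $\bM(\bx_1,\dots,\bx_n)$ is marginally stable if its $k$th part depends only on the $k$th parts of the data. Allard and Marchant (2018) showed that, for $p\geq 3$, a reflexive, continuous and marginally stable mean is a weighted arithmetic mean with the same weights in every part, and they drew consequences for kriging. Closely related theorems are known for the pooling of opinions and allocations (McConway, 1981; Acz\'el et al., 1984).

\medskip

That characterization asks the mean to be defined for all data in the simplex. Compositions that result from a few physical processes occupy a set of lower dimension, which we call an array. Aitchison (1989) objected to the arithmetic mean because it leaves the array when the array is curved. The graph median of Sharp (2006) was designed to meet this objection, but it is discontinuous. One may then suspect that marginal stability is incompatible with following a curved array.

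The following example shows otherwise. Consider the surface in $\BS^3$ made of the compositions
\begin{equation}
\label{eq:intro}
\tfrac14\left(a^2,\ 3(1-b^2),\ 3c^2,\ 1-d^2\right),
\end{equation}
where $a,b,c,d\in[0,1]$ are in arithmetic progression. The parts add up to 1 because $a^2-3b^2+3c^2-d^2=0$. The progressions $(0.2,0.4,0.6,0.8)$ and $(0.8,0.6,0.4,0.2)$ give
$$\bx=(0.01,0.63,0.27,0.09),\qquad \bx'=(0.16,0.48,0.12,0.24).$$
Their arithmetic mean $(0.085,0.555,0.195,0.165)$ is off the surface. Averaging the two progressions instead gives $(0.0625,0.5625,0.1875,0.1875)$, which is on it. Each part of this second mean is computed from the same part of the data, and no normalization is needed. It is thus a nonlinear and marginally stable mean. Several questions follow. How small must an array be for such means to exist? What form can they take? Do they exist on the curved arrays that are flat in log-ratio coordinates?

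\medskip

We answer these questions for continuous, reflexive and marginally stable means that stay in the array. The array is path-connected, and any $r\geq 2$ of its parts can be varied independently, in a sense made precise in Sect.~\ref{sec:arrays}. The simplex itself has $r=p-1$. Our main theorem states that each part of such a mean is a weighted quasi-arithmetic mean, whose inverse generator is a polynomial of degree at most
\begin{equation}
\label{eq:m}
m=\left\lfloor \frac{p-2}{r-1}\right\rfloor .
\end{equation}
The polynomial form of Eq.~(\ref{eq:intro}) is therefore forced by the axioms. We then construct arrays that attain the degree $m$ for all $2\leq r\leq p-1$. It follows that the characterization of the weighted arithmetic mean extends to all these arrays when $r>p/2$, and to no smaller value of $r$. For $r=1$, the equation $p=2r$ gives the two-part exception noted by Allard and Marchant.

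\medskip

Restricted domains have a long history in aggregation theory. Acz\'el et al.\ (1984) restrict the parts to a subinterval. Rubinstein and Fishburn (1986) pose the problem for a general constraint set and solve it for hyperplanes. Dietrich and List (2017) treat the convex domains that arise from general families of events. For variables with finitely many values, the domains that admit only trivial aggregators have been determined; see Filmus (2025) and the references there. We are not aware of an earlier classification covering curved arrays in the simplex. The ingredients that we borrow from elsewhere are credited where they appear.

\medskip

Section~\ref{sec:uni} gives the univariate theorem on which the rest depends. Section~\ref{sec:arrays} characterizes the means on an array. Section~\ref{sec:limits} contains the examples, the thresholds and the case of log-contrasts. A discussion follows in Sect.~\ref{sec:disc}, and the two longer proofs are in the Appendices.

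\section{An axiomatic view of univariate means}
\label{sec:uni}

\subsection{Quasi-arithmetic means}

Let $I$ be a bounded interval with more than one point, and let $n\geq 2$. A function $F:I^n\to I$ is \emph{reflexive} if $F(u,\dots,u)=u$ for all $u$. A \emph{weight vector} is a list of nonnegative numbers $\lambda_1,\dots,\lambda_n$ with sum 1. It is \emph{trivial} if one of them equals 1. A weighted quasi-arithmetic mean has the form
\begin{equation}
\label{eq:qa}
F(u_1,\dots,u_n)=\psi\left(\sum_{i=1}^n\lambda_i\,\phi(u_i)\right),
\end{equation}
where the generator $\phi$ is continuous and strictly monotonic, and $\psi=\phi^{-1}$.

Kolmogorov (1930) obtained Eq.~(\ref{eq:qa}) with equal weights from an associativity axiom. Acz\'el obtained it from the identity of bisymmetry (see Acz\'el, 1966). Recent work removes the continuity assumption from theorems of this kind, while keeping strict monotonicity and one of these identities (Burai et al., 2021; Kiss and Shulman, 2026; Kiss and Okamura, 2026). The compositional axioms supply neither monotonicity nor an identity, so a different criterion is needed.

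\subsection{Means with bounded interactions}

For a function $K:I^N\to\BR$ and $a,b\in I$, let $\Delta_i^{a,b}K$ be the value of $K$ at $u_i=b$ minus its value at $u_i=a$. We say that $K$ has \emph{order at most} $m$ if it is annihilated by every product of $m+1$ such differences in distinct variables.

This holds if and only if $K$ is a sum of functions of at most $m$ variables each. To see the nontrivial direction, fix $c\in I$, let $E_i$ be the operator that sets $u_i=c$, and expand
\begin{equation}
\label{eq:expand}
K=\prod_{i=1}^N\big(E_i+(1-E_i)\big)K .
\end{equation}
Every term with more than $m$ factors $1-E_i$ vanishes.

A \emph{compound} of $F$ is any function built from variables and from constants in $I$ by applying $F$ finitely many times. For $n=2$, the functions $u_1$ and $F(F(u_1,c),F(u_2,u_3))$ are compounds.

\begin{theo}[Means with bounded interactions]
\label{theo:uni}
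Let $I$ be a bounded interval with more than one point, let $F:I^n\to I$ be continuous and reflexive, and let $m\geq 1$ be an integer. All compounds of $F$ have order at most $m$ if and only if $F$ has the form (\ref{eq:qa}) for some weight vector and some polynomial $\psi$ of degree at most $m$ that maps a bounded interval one-to-one onto $I$.
\end{theo}

The proof is in Appendix A. The generator is found as a difference of highest order of a compound. Most of the work consists in showing that it is one-to-one, unless $F$ depends on a single variable.

We shall also use the following uniqueness property. When $\psi$ is a polynomial, $\lambda_i$ is the $i$th partial derivative of $F$ at $(u,\dots,u)$ for all but finitely many $u$. The weights are thus determined by the restriction of $F$ to any open subinterval. If they are nontrivial, the generator is determined on that subinterval up to an affine map, because continuous solutions of the weighted Jensen equation are affine (Acz\'el, 1966). In particular, the degree of $\psi$ is then determined by $F$.

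\section{An axiomatic characterization of means on an array}
\label{sec:arrays}

An \emph{array} is a path-connected set $D\subseteq\BS^{p-1}$ on which no part is constant. The range $I_k=\{x^k:\bx\in D\}$ of the $k$th part is then an interval.

Let $1\leq r\leq p-1$. The array is called $r$-\emph{free} if, for every part $k$, every set $A$ of $r-1$ other parts and every interior point $u$ of $I_k$, there is an $\bx\in D$ such that
$$\{y^k:\ \by\in D,\ y^l=x^l \hbox{ for all } l\in A\}$$
is a neighborhood of $u$. In words, a part can be moved through any of its interior values while any $r-1$ others are held fixed. An $r$-free array is also $r'$-free for $1\leq r'<r$. The simplex is $(p-1)$-free. A connected smooth submanifold is $r$-free as soon as any $r$ parts have linearly independent differentials at each of its points.

The array is \emph{irreducible} if no nonempty proper group of parts has a constant total on $D$. An $r$-free array with $p\leq 2r+1$ is always irreducible. Otherwise the group or its complement would have at most $r$ parts and a constant total, and fixing all but one of these parts would fix the last one.

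\medskip

Fix $n\geq 2$. A \emph{mean on} $D$ is a mapping $\bM=(M^1,\dots,M^p):D^n\to\BR^p$ whose components add up to 1. The first four conditions below are those of Allard and Marchant (2018), with $D$ in place of the simplex and with continuity understood jointly in all arguments.

\begin{enumerate}
\item[C1] Reflexivity: $\bM(\bx,\dots,\bx)=\bx$ for every $\bx\in D$.
\item[C2] Marginal stability: $M^k$ is unchanged when one sample is replaced by an element of $D$ with the same $k$th part.
\item[C3] Continuity: $\bM$ is continuous on $D^n$.
\item[C4] Symmetry: $\bM$ is unchanged when the samples are permuted.
\item[C5] Typicality: $\bM$ takes its values in $D$.
\end{enumerate}

Condition C5 expresses Aitchison's requirement. When $D=\BS^{p-1}$, it says only that the mean is a composition. The \emph{dictatorial} means, given by $\bM(\bx_1,\dots,\bx_n)=\bx_i$ for a fixed $i$, satisfy C1--C3 and C5 on every array.

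Under C2, replacing the samples one at a time shows that
\begin{equation}
\label{eq:Fk}
M^k(\bx_1,\dots,\bx_n)=F_k(x_1^k,\dots,x_n^k)
\end{equation}
for some function $F_k$ on $I_k^n$. Under C3, this function is continuous. Indeed, any compact subinterval of $I_k$ lies in the projection $\Gamma_k$ of a compact path $\Gamma\subseteq D$, and the projection $\Gamma^n\to\Gamma_k^n$ is a quotient map by compactness.

\begin{theo}[Characterization of means on an array]
\label{theo:main}
Let $D$ be an $r$-free array with $2\leq r\leq p-1$, and let $m$ be given by Eq.~(\ref{eq:m}). Let $\bM$ be a mean on $D$ satisfying C1--C3 and C5.
\begin{enumerate}
\item[A)] For each $k$ there are a weight vector $(\lambda_1^k,\dots,\lambda_n^k)$ and a polynomial $\psi_k$ of degree at most $m$, mapping a bounded interval $J_k$ one-to-one onto $I_k$, such that, with $\phi_k=\psi_k^{-1}$,
\begin{equation}
\label{eq:main}
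M^k(\bx_1,\dots,\bx_n)=\psi_k\left(\sum_{i=1}^n\lambda_i^k\,\phi_k(x_i^k)\right).
\end{equation}
\item[B)] If $D$ is irreducible, the weight vector is the same for all parts.
\item[C)] If the weight vector is the same for all parts and is nontrivial, the set
$$W=\{(\phi_1(x^1),\dots,\phi_p(x^p)):\ \bx\in D\}$$
has a convex closure, and $\sum_k\psi_k(t^k)=1$ for every $\bt$ in its affine hull. If $D$ is compact, $W$ itself is convex.
\end{enumerate}
Conversely, if the $\psi_k$ are as in A) and $W$ is convex, then Eq.~(\ref{eq:main}) with any common weight vector defines a mean satisfying C1--C3 and C5. Equal weights give C4 as well.
\end{theo}

The proof, given in Appendix B, combines Theorem~\ref{theo:uni} with the following bound. Under C5 the mean can be applied to its own outputs, so the bound holds for every compound.

\begin{lemma}
\label{lem:order}
Let $D$, $r$ and $m$ be as in Theorem~\ref{theo:main}, and let $N\geq 1$. If continuous functions $K_k:I_k^N\to\BR$ satisfy $\sum_k K_k(x_1^k,\dots,x_N^k)=1$ on $D^N$, then each $K_k$ has order at most $m$.
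\end{lemma}

The lemma is proved by eliminating $r-1$ parts with each difference. This device is not new. The same count underlies Chern's bound on the rank of a web (see Pereira and Pirio, 2015) and the threshold for multiplicative secret sharing (Barkol et al., 2010).

\section{Limits of the characterization of the arithmetic mean}
\label{sec:limits}

\subsection{The threshold $p=2r$}

\begin{theo}
\label{theo:threshold}
Let $2\leq r\leq p-1$, and let $m$ be given by Eq.~(\ref{eq:m}).
\begin{enumerate}
\item[A)] Suppose that $p<2r$, and let $\bM$ be a mean satisfying C1--C3 on an $r$-free array. If C4 holds, $\bM$ is the arithmetic mean. If C5 holds, $\bM$ is a weighted arithmetic mean with nonnegative weights that are the same for all parts.
\item[B)] There is a compact, irreducible, $r$-free array with the following property. For every $n\geq 2$ and every common weight vector, it carries a mean of the form (\ref{eq:main}) that satisfies C1--C3 and C5 and in which every $\psi_k$ has degree exactly $m$. If $p\geq 2r$ and the weights are equal, this mean satisfies C1--C5 and is not a weighted arithmetic mean.
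\end{enumerate}
\end{theo}

\noindent{\bf Proof.} Note that $m=1$ if and only if $p<2r$.

A) By Lemma~\ref{lem:order}, $F_k(u_1,\dots,u_n)=\sum_i f_i(u_i)$. Under C4, averaging over permutations gives $F_k=\sum_i f(u_i)$ for a single function $f$, and C1 gives $f(u)=u/n$. Under C5, apply Theorem~\ref{theo:main}: the $\psi_k$ are affine, and the array is irreducible because $p\leq 2r+1$.

B) We use the behavior of polynomial evaluations under products, as in the secret sharing scheme of Shamir (1979). Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $r-1$ such that $0\leq P(k)\leq 1$ for $k=1,\dots,p$. It is compact and convex, and every constant in $(0,1)$ is an interior point. For $\tau\in[0,1]$, set
\begin{equation}
\label{eq:example}
c_k=2^{2-p}\binom{p-1}{k-1},\qquad
\psi_k(\tau)=\begin{cases} c_k\,\tau^m & \hbox{if $k$ is odd},\\ c_k\,(1-\tau^m) & \hbox{if $k$ is even}.\end{cases}
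\end{equation}
Let $D=\{(\psi_1(P(1)),\dots,\psi_p(P(p))):P\in\mathcal P\}$. The parts are nonnegative, and their sum is
$$\sum_{k\ {\rm even}}c_k+\sum_{k=1}^p(-1)^{k-1}c_k\,P(k)^m=1+0 .$$
The last sum vanishes because it is proportional to a finite difference of order $p-1$ of $P^m$, whose degree is at most $m(r-1)\leq p-2$. Hence $D$ is a compact array, with $I_k=[0,c_k]$.

To check that $D$ is $r$-free, take a part $k$, a set $A$ of $r-1$ other parts and $\tau\in(0,1)$. The polynomials $P(z)=\tau+\varepsilon\prod_{l\in A}(z-l)$ belong to $\mathcal P$ for small $|\varepsilon|$. As $\varepsilon$ varies, the parts in $A$ stay fixed and the $k$th part covers a neighborhood of $\psi_k(\tau)$.

To check irreducibility, suppose that a nonempty group $B$ has a constant total. Then $\sum_{k\in B}(-1)^kc_kP(k)^m$ vanishes on $\mathcal P$, and hence for all $P$ of degree at most $r-1$. By polarization, $\sum_{k\in B}(-1)^kc_kR(k)=0$ for all $R$ of degree at most $m(r-1)$. Lagrange interpolation then forces $|B|\geq m(r-1)+2$. If $B$ were proper, its complement would obey the same bound. This is impossible, since $p-1\leq(m+1)(r-1)\leq 2m(r-1)$.

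The set $W=\{(P(1),\dots,P(p)):P\in\mathcal P\}$ is convex, so the converse in Theorem~\ref{theo:main} provides the means. For $m\geq 2$ and nontrivial weights they are not weighted arithmetic means, by the uniqueness property of Sect.~\ref{sec:uni}. \epr

The odd parts of this mean are power means with exponent $1/m$. The surface (\ref{eq:intro}) is the case $p=4$, $r=2$.

\medskip

Two further examples explain the assumptions. First, Theorem~\ref{theo:main} needs $r\geq 2$. On an arc along which every part is strictly monotonic, the componentwise median of an odd number of samples satisfies C1--C5.

Second, part A) of Theorem~\ref{theo:threshold} needs C4 or C5, even if a single dimension is removed from the simplex. For $p\geq 5$, the positive compositions with $\sum_k k\,x^k=(p+1)/2$ form a $(p-2)$-free array, since any two parts can be solved for in terms of the others. On this array,
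$$M^k=\frac1n\sum_{i=1}^n x_i^k+\frac{k}{np}\,(x_1^k-x_2^k)$$
satisfies C1--C3 and takes values in the simplex, but its weights differ from part to part.

\subsection{Using the same mean for all parts}

In Eq.~(\ref{eq:example}), the generator depends on the part. Call a mean \emph{neutral} if the functions $F_k$ in Eq.~(\ref{eq:Fk}) are restrictions of one function on $[0,1]^n$. This is a constraint only when the ranges $I_k$ overlap, and it then leads to a second threshold.

\begin{theo}
\label{theo:neutral}
Let $2\leq r\leq p-1$, and consider $r$-free arrays whose ranges $I_1,\dots,I_p$ have a common interior point.
\begin{enumerate}
\item[A)] If $p<3r-1$, every neutral mean satisfying C1--C3 and C5 on such an array is a weighted arithmetic mean.
\item[B)] If $p\geq 3r-1$, there is such an array on which the equally weighted quasi-arithmetic mean with generator $\phi(u)=(u-1/p)^{1/3}$, applied to every part, satisfies C1--C5.
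\end{enumerate}
\end{theo}

\noindent{\bf Proof.} A) Apply part A) of Theorem~\ref{theo:main}, and then the uniqueness property on an open interval common to all the $I_k$. The weights are the same for all parts. If they are trivial, we are done. Otherwise, affine changes make the generators agree on the common interval. All the $\psi_k$ then equal one polynomial $\psi$, whose degree $e$ satisfies $1\leq e\leq m\leq 2$.

Take distinct $\bs,\bt\in W$. By part C) of Theorem~\ref{theo:main}, $\sum_k\psi(s^k+\theta(t^k-s^k))$ does not depend on $\theta$. The coefficient of $\theta^e$ gives $\sum_k(t^k-s^k)^e=0$, which excludes $e=2$.

B) With $c_k$ as in Eq.~(\ref{eq:example}), let $D$ consist of the points
$$x^k=1/p+(-1)^{k-1}c_kP(k)^3,\qquad k=1,\dots,p,$$
where $P$ has degree at most $r-1$ and $|P(k)|^3\leq 1/p$ for all $k$. The parts are nonnegative because $c_k\leq 1$, and they add up to 1 because $3(r-1)\leq p-2$. Perturbing constant polynomials as before shows that $D$ is $r$-free, and $1/p$ is interior to every range. Each $\phi(x^k)$ is linear in $P$, so $W$ is convex and the converse in Theorem~\ref{theo:main} applies. \epr

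\subsection{Arrays with a constant log-contrast}

An array that lies in a proper affine subspace in log-ratio coordinates satisfies a relation $\sum_k a_k\ln x^k=\hbox{constant}$. Such a relation leads to an impossibility theorem.

\begin{theo}
\label{theo:log}
Let $D$ be an irreducible $2$-free array of strictly positive compositions. Suppose that $\sum_k a_k\ln x^k$ is constant on $D$, with the $a_k$ not all zero. Then every mean on $D$ satisfying C1--C3 and C5 is dictatorial.
\end{theo}

\noindent{\bf Proof.} Suppose that $\bM$ is not dictatorial. By Theorem~\ref{theo:main}, the closure of $W$ is convex. Let $U$ be its relative interior. No coordinate is constant on $W$, so $t^l$ is interior to $J_l$ for all $\bt\in U$ and all $l$. By continuity, $\sum_l a_l\ln\psi_l(t^l)$ is constant on $U$.

Choose $k$ with $a_k\neq 0$. For each $l\neq k$, $2$-freeness provides two points of $W$ that agree in coordinate $l$ and differ in coordinate $k$. Differentiating along these $p-1$ directions removes every term except the $k$th. Hence the derivative of order $p-1$ of $\ln\psi_k$ vanishes on an interval, and $\psi_k'/\psi_k$ is a polynomial. This is impossible for a nonconstant polynomial $\psi_k$. \epr

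An example is the array of independent $2\times 2$ tables,
$$\big(ab,\ a(1-b),\ (1-a)b,\ (1-a)(1-b)\big),\qquad 0<a,b<1 .$$
Any two parts are local coordinates away from the lines $a=b$ and $a+b=1$, and each value of a part is attained away from these lines. The array is therefore $2$-free, and it is irreducible because $p=4$. For pooling rules defined on the whole simplex, the conflict with the preservation of independence is classical (Genest and Wagner, 1987). Here the mean need only be defined on the independent tables.

\section{Discussion}
\label{sec:disc}

For means satisfying C1--C3 and C5 on an $r$-free array with $r\geq 2$, three conclusions have been reached.
\begin{itemize}
\item The characterization of the weighted arithmetic mean survives on every such array exactly when $p<2r$. For neutral means and ranges with a common interior point, the condition becomes $p<3r-1$.
\item Beyond these thresholds, the only new means are quasi-arithmetic with polynomial inverse generators. The largest possible degree is $\lfloor(p-2)/(r-1)\rfloor$, whatever the sample size. In particular, no part can be averaged geometrically or harmonically.
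\item The equality of the weights across parts holds on every irreducible array, even when linearity fails. If a log-contrast is also constant, all the weight falls on one sample.
\end{itemize}

The equality of the weights is the property from which Allard and Marchant (2018) start their study of covariance models. On the arrays of Theorem~\ref{theo:threshold}, any nonnegative kriging weights common to all parts can be applied to the transformed data $\phi_k(x_i^k)$. The back-transformed estimate is marginally stable and lies in the array. A nonlinear transformation is thus compatible with marginal stability on suitable domains, although Theorem~\ref{theo:log} shows that irreducible $2$-free arrays with a constant log-contrast are not among them.

Two questions are left open. On the full simplex, continuity can be dropped when the mean is a composition, whereas our proof of Theorem~\ref{theo:main} uses it throughout. Also, for $p\geq 2r$, symmetric means that may leave the array are constrained by Lemma~\ref{lem:order}, but we have not classified them.

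\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their Applications}. Academic Press.
\item Acz\'el, J., Ng, C.T. and Wagner, C. (1984). Aggregation theorems for allocation problems. \emph{SIAM J. Algebraic Discrete Methods} 5, 1--8.
\item Aitchison, J. (1989). Measures of location of compositional data sets. \emph{Math. Geol.} 21, 787--790.
\item Allard, D. and Marchant, T. (2018). Means and covariance functions for geostatistical compositional data: an axiomatic approach. \emph{Math. Geosci.} 50, 299--315.
\item Barkol, O., Ishai, Y. and Weinreb, E. (2010). On $d$-multiplicative secret sharing. \emph{J. Cryptology} 23, 580--593.
\item Burai, P., Kiss, G. and Szokol, P. (2021). Characterization of quasi-arithmetic means without regularity condition. arXiv:2107.07391.
\item Dietrich, F. and List, C. (2017). Probabilistic opinion pooling generalized. Part one: general agendas. \emph{Soc. Choice Welf.} 48, 747--786.
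\item Filmus, Y. (2025). Aggregation of evaluations without unanimity. arXiv:2502.20428.
\item Genest, C. and Wagner, C. (1987). Further evidence against independence preservation in expert judgement synthesis. \emph{Aequationes Math.} 32, 74--86.
\item Kiss, G. and Okamura, K. (2026). On regularity-free characterization of bisymmetric means. arXiv:2611.23300.
\item Kiss, G. and Shulman, E. (2026). N-ary quasi-arithmetic means and families without regularity. arXiv:2606.05221.
\item Kolmogorov, A.N. (1930). Sur la notion de la moyenne. \emph{Atti Accad. Naz. Lincei} 12, 388--391.
\item McConway, K.J. (1981). Marginalization and linear opinion pools. \emph{J. Amer. Statist. Assoc.} 76, 410--414.
\item Pereira, J.V. and Pirio, L. (2015). \emph{An Invitation to Web Geometry}. Springer.
\item Rubinstein, A. and Fishburn, P.C. (1986). Algebraic aggregation theory. \emph{J. Econom. Theory} 38, 63--77.
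\item Shamir, A. (1979). How to share a secret. \emph{Comm. ACM} 22, 612--613.
\item Sharp, W.E. (2006). The graph median: a stable alternative measure of central tendency for compositional data sets. \emph{Math. Geol.} 38, 221--229.
\item Straszewicz, S. (1935). \"Uber exponierte Punkte abgeschlossener Punktmengen. \emph{Fund. Math.} 24, 139--143.
\end{list}

\subsection*{Appendix A: Proof of Theorem \ref{theo:uni}}

If $F$ has the stated form, every compound is a polynomial of degree at most $m$ in the quantities $\phi(u_i)$. It therefore has order at most $m$. For the other direction we need a lemma on plane curves.

\begin{lemma}
\label{lem:lines}
Let $G:I^2\to I$ and $\Phi,\Phi_1,\Phi_2:I\to\BR^2$ be continuous, with $\Phi_1$ and $\Phi_2$ nonconstant. If
$$\Phi(G(u,v))=\Phi_1(u)+\Phi_2(v)\qquad\hbox{for all } u,v\in I,$$
then $\Phi_1(I)$ and $\Phi_2(I)$ lie in parallel lines.
\end{lemma}

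\noindent{\bf Proof.} For a linear form $\ell$ on $\BR^2$, let $E_\ell$ be the set of values taken by $\ell\circ\Phi$ at its interior local maxima, strict or not. Each such value is the maximum of $\ell\circ\Phi$ over an interval with rational endpoints, so $E_\ell$ is countable. For $[a,b]\subseteq I$, put $Q=\Phi_1([a,b])$ and $T_v=G([a,b]\times\{v\})$. Then $T_v$ is a compact interval, and $\Phi(T_v)=Q+\Phi_2(v)$.

Suppose that $Q$ does not lie in a line. A compact convex set in the plane is the closed convex hull of its exposed points (Straszewicz, 1935), so the convex hull of $Q$ has at least three of them. Thus there are forms $\ell_1,\ell_2,\ell_3$ with unique and distinct maximizers on $Q$. Small perturbations $\ell_1',\ell_2',\ell_3'$ of these forms still have pairwise disjoint sets of maximizers. We choose them so that $\ell_i$ and $\ell_j'$ are linearly independent for all $i,j$.

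Fix $v$. The three functions $\ell_i\circ\Phi$ reach their maxima over $T_v$ on pairwise disjoint sets, and one of these sets contains no endpoint of $T_v$. Hence
$$\ell_i(\Phi_2(v))+\max_Q\ell_i\in E_{\ell_i}\qquad\hbox{for some } i.$$
The same holds for some $\ell_j'$. Since the values of $\ell_i$ and $\ell_j'$ determine a point of the plane, $\Phi_2(I)$ is countable. This is impossible for a nonconstant continuous map on an interval. Therefore every $Q$ lies in a line, and so does $\Phi_1(I)$.

Now let $\ell\neq 0$ be constant on $\Phi_1(I)$, and choose $a<b$ with $\Phi_1(a)\neq\Phi_1(b)$. For every $v$, the interval $T_v$ has more than one point and $\ell\circ\Phi$ is constant on it. This constant, $\ell(\Phi_1(a))+\ell(\Phi_2(v))$, belongs to $E_\ell$. Thus $\ell\circ\Phi_2$ takes countably many values, and it is constant. \epr

Assume now that all compounds of $F$ have order at most $m$. We argue by induction on $m$, for all bounded intervals at once. We may suppose that some compound fails to have order at most $m-1$. For $m=1$ the compound $u_1$ is such a function, and for $m\geq 2$ the opposite case is covered by the induction hypothesis.

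\medskip
\noindent\emph{Step 1: differences of highest order.}
Let $\cV$ be the linear space of bounded continuous functions $g:I\to\BR$ such that $g\circ K$ has order at most 1 for every compound $K$.

Take a compound $H$, apply $m-1$ differences in distinct variables other than $u_1$, and fix all remaining variables except $u_1$. The resulting function $g(u_1)$ is bounded and continuous. It belongs to $\cV$. Indeed, if $K$ is a compound in new variables, then $H(K,u_2,\dots)$ is a compound, so two further differences in distinct variables of $K$ annihilate $g\circ K$.

Write $a\sim b$ if $g(a)=g(b)$ for all $g\in\cV$. We have just shown that
\begin{equation}
\label{eq:drop}
\hbox{an $m$-fold difference of a compound vanishes if it has a factor $\Delta_i^{a,b}$ with $a\sim b$.}
\end{equation}
Some $m$-fold difference is nonzero, so $\cV$ contains a nonconstant function.

Fix $c\in I$. For $g\in\cV$, let $g_i(u)=g(F(c,\dots,c,u,c,\dots,c))$, with $u$ in position $i$. Then $g_i\in\cV$, and Eq.~(\ref{eq:expand}) gives
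\begin{equation}
\label{eq:add}
g(F(u_1,\dots,u_n))=\sum_{i=1}^n g_i(u_i)-(n-1)g(c).
\end{equation}
Call the index $i$ \emph{active} if $g_i$ is nonconstant for some $g\in\cV$. By reflexivity, $g-\sum_i g_i$ is constant, so at least one index is active. Steps 2 to 4 treat the case of two or more active indices, and Step 5 treats the remaining case.

\medskip
\noindent\emph{Step 2: construction of the generator.}
Suppose that the indices 1 and 2 are active. A linear space is not the union of two proper subspaces, so there is an $h\in\cV$ with both $h_1$ and $h_2$ nonconstant. In particular, $h$ is nonconstant.

Let $g\in\cV$, and put $\Phi=(h,g)$ and $\Phi_i=(h_i,g_i)$. For each $i\geq 2$ such that $\Phi_i$ is nonconstant, apply Lemma~\ref{lem:lines} to Eq.~(\ref{eq:add}), with all variables except $u_1$ and $u_i$ fixed. The index $i=2$ is one of these. It follows that all the sets $\Phi_i(I)$ lie in parallel lines. As $\Phi-\sum_i\Phi_i$ is constant, $\Phi(I)$ lies in a line. Hence $g$ is an affine function of $h$.

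Set $\phi=h$ and apply this conclusion to $g=h_i$. Equation (\ref{eq:add}) and reflexivity give
\begin{equation}
\label{eq:lin}
\phi(F(u_1,\dots,u_n))=\sum_{i=1}^n\lambda_i\,\phi(u_i),\qquad \sum_{i=1}^n\lambda_i=1,
\end{equation}
with $\lambda_1,\lambda_2\neq 0$. The interval $J=\phi(I)$ is bounded and contains $\lambda_1J+\cdots+\lambda_nJ$. Comparing lengths gives $\sum_i|\lambda_i|\leq 1$, so all the $\lambda_i$ are nonnegative. Put $\lambda=\lambda_1\in(0,1)$ and $G(u,v)=F(u,v,\dots,v)$. Then
\begin{equation}
\label{eq:G}
\phi(G(u,v))=\lambda\phi(u)+(1-\lambda)\phi(v).
\end{equation}

\medskip
\noindent\emph{Step 3: the generator is one-to-one.}
Let $a<b$ in $I$. As $v$ runs over $[a,b]$, $G(a,v)$ goes from $a$ to $G(a,b)$, and $G(v,b)$ goes from $G(a,b)$ to $b$. Every $w\in[a,b]$ is therefore of the form $G(a,v)$ or $G(v,b)$ with $v\in[a,b]$. If $w$ maximizes $\phi$ on $[a,b]$, Eq.~(\ref{eq:G}) yields
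$$\phi(w)\leq\lambda\phi(a)+(1-\lambda)\phi(w)\quad\hbox{or}\quad\phi(w)\leq\lambda\phi(w)+(1-\lambda)\phi(b).$$
The maximum is thus reached at $a$ or $b$, and likewise the minimum. Consequently the level sets of $\phi$ are intervals. The set $E$ of values whose level set has more than one point is then countable.

Suppose that a level set $Z$ has more than one point. It is closed in $I$ and differs from $I$, so it contains a point $z$ of its boundary relative to $I$. On every neighborhood of $z$, $\phi$ takes uncountably many values. We can therefore find $v_j\to z$ such that neither $\lambda\phi(z)+(1-\lambda)\phi(v_j)$ nor $\lambda\phi(v_j)+(1-\lambda)\phi(z)$ belongs to $E$.

Take $a\in Z$ with $a\neq z$. By Eq.~(\ref{eq:G}), $G(a,v_j)=G(z,v_j)$ and $G(v_j,a)=G(v_j,z)$. In the limit, $G(a,z)=G(z,a)=z$. Consider the compound
$$H(u_1,\dots,u_{m+1})=G(u_1,G(u_2,\dots,G(u_m,u_{m+1})\dots)).$$
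On $\{z,a\}^{m+1}$ it equals $a$ at $(a,\dots,a)$ and $z$ everywhere else. Its $(m+1)$-fold difference is $a-z\neq 0$, a contradiction. Hence $\phi$ is one-to-one, and Eq.~(\ref{eq:lin}) is Eq.~(\ref{eq:qa}).

\medskip
\noindent\emph{Step 4: the inverse generator is a polynomial.}
In the variables $t_i=\phi(u_i)$, the compound $H$ of Step 3 equals $\psi(\sum_i\mu_it_i)$, where $\mu_1,\dots,\mu_{m+1}$ are positive with sum 1. Let $t$ range over a compact subinterval of the interior of $J$, and let $\varepsilon$ be small. Taking the difference between $t_i=t$ and $t_i=t+\varepsilon/\mu_i$ in every variable gives
$$\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\psi(t+j\varepsilon)=0 .$$
This is Fr\'echet's equation. Dividing by $\varepsilon^{m+1}$ and letting $\varepsilon\to 0$ shows that the derivative of order $m+1$ of $\psi$ vanishes in the sense of distributions. The continuous function $\psi$ is therefore a polynomial of degree at most $m$.

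\medskip
\noindent\emph{Step 5: a single active index.}
Suppose that only the index 1 is active. By Eq.~(\ref{eq:add}) and reflexivity, $F(u,\bv)\sim u$ for all $u\in I$ and $\bv\in I^{n-1}$. We show that $F(u,\bv)=u$. This is Eq.~(\ref{eq:qa}) with trivial weights and $\psi$ the identity.

Call \emph{cell} a connected component of an equivalence class of $\sim$. Cells are intervals and are closed in $I$. If $Z$ is a cell, the set $F(Z\times I^{n-1})$ is connected, contains $Z$ and lies in one class. Hence
\begin{equation}
\label{eq:cell}
F(Z\times I^{n-1})=Z .
\end{equation}
This proves the claim when the cell of $u$ is a single point.

Let $Z$ be a cell with more than one point. By (\ref{eq:drop}) and (\ref{eq:cell}), $F$ restricts to a function $Z^n\to Z$ whose compounds have order at most $m-1$. For $m=1$ this is impossible, and the proof is complete. For $m\geq 2$, the induction hypothesis shows that this restriction has the form (\ref{eq:qa}).

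Since $\cV$ contains a nonconstant function, $Z\neq I$. Hence $Z$ contains a point $z$ of its boundary relative to $I$. On any interval that is a neighborhood of $z$ in $I$, some $g\in\cV$ is nonconstant, so this interval meets uncountably many cells. Only countably many cells have more than one point. Thus $z$ is a limit of one-point cells, and by continuity $F(z,\bv)=z$ for all $\bv$. Taking $\bv=(a,\dots,a)$ with $a\in Z\setminus\{z\}$ shows that the first weight of the restriction is 1. In particular,
$$F(u,z,\dots,z)=u\qquad\hbox{for all } u\in Z.$$

Finally, fix $\bv\in I^{n-1}$ and let $f=F(\cdot,\bv)$, which maps $Z$ into $Z$. Write $f^{(j)}$ for its $j$th iterate. For $u\in Z$, consider the compound
$$F(\dots F(F(u,\bw_1),\bw_2)\dots,\bw_{m+1}),$$
in which each $\bw_i$ is a block of $n-1$ variables. If $j$ blocks are set to $\bv$ and the others to $(z,\dots,z)$, its value is $f^{(j)}(u)$. It is a sum of functions of at most $m$ variables, and each of these ignores at least one block. Taking a difference in every block therefore gives
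$$\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}f^{(j)}(u)=0\qquad\hbox{for all } u\in Z.$$
Applying this along the orbit of $u$ shows that $j\mapsto f^{(j)}(u)$ is a polynomial sequence. It is bounded, hence constant, and so $f(u)=u$. \epr

\subsection*{Appendix B: Proof of Theorem \ref{theo:main}}

We first prove Lemma~\ref{lem:order}. There is nothing to show if $N\leq m$. Otherwise, fix a part $k$ and $m+1$ of the variables, which we label $1,\dots,m+1$. Since $(m+1)(r-1)\geq p-1$, the parts other than $k$ can be covered by sets $A_1,\dots,A_{m+1}$, each made of $r-1$ parts other than $k$.

For $i\leq m+1$, choose $\by_i,\bz_i\in D$ that agree on $A_i$. In the identity $\sum_lK_l=1$, take the difference between $\bx_i=\bz_i$ and $\bx_i=\by_i$ for every $i\leq m+1$, the other samples being arbitrary. Each term with $l\neq k$ disappears, because $l$ belongs to some $A_i$. What remains is
\begin{equation}
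\label{eq:kill}
\Delta_1^{a_1,b_1}\cdots\Delta_{m+1}^{a_{m+1},b_{m+1}}K_k=0,\qquad a_i=y_i^k,\quad b_i=z_i^k .
\end{equation}
For each $i$, $r$-freeness covers the interior of $I_k$ by open intervals within which every pair $(a_i,b_i)$ can be obtained in this way. Any two interior points are joined by a finite chain of such pairs, and $\Delta_i^{a,c}=\Delta_i^{a,b}+\Delta_i^{b,c}$. Hence Eq.~(\ref{eq:kill}) holds for all interior $a_i,b_i$. By continuity it holds for all $a_i,b_i\in I_k$, which proves the lemma.

\medskip
We now turn to the theorem.

\begin{enumerate}
\item[A)] Each $F_k$ is continuous and reflexive, and by C5 it maps $I_k^n$ into $I_k$. Take a compound of $F_k$ and replace its constants by new variables. By C5, the same expression can be evaluated with $\bM$ in place of $F_k$. This gives a mapping $D^N\to D$ whose $l$th component is that expression in $F_l$, applied to the $l$th parts. These components add up to 1, so by Lemma~\ref{lem:order} each has order at most $m$. Restoring the constants does not raise the order. Theorem~\ref{theo:uni} then gives Eq.~(\ref{eq:main}).

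\item[B)] Suppose that, for some $i$, the numbers $\mu_k=\lambda_i^k$ are not all equal. Let $\mu>0$ be the largest of them, and let $B=\{k:\mu_k=\mu\}$. We show that the nonempty proper group $B$ has a constant total.

Define $W$ as in part C), and let $\bs,\bt\in W$. Apply $\bM$ with the composition corresponding to $\bt$ in position $i$, and the one corresponding to $\bs$ in all other positions. Repeat, each time putting the last output in position $i$. By C5, the point with coordinates $s^k+(\mu_k)^j(t^k-s^k)$ belongs to $W$ for every $j\geq 1$. Therefore
\begin{equation}
\label{eq:iter}
\sum_{k=1}^p\Big[\psi_k\big(s^k+(\mu_k)^j(t^k-s^k)\big)-\psi_k(s^k)\Big]=0 .
\end{equation}
If $\mu=1$, letting $j\to\infty$ gives $\sum_{k\in B}\psi_k(t^k)=\sum_{k\in B}\psi_k(s^k)$, as required. If $\mu<1$, dividing Eq.~(\ref{eq:iter}) by $\mu^j$ and letting $j\to\infty$ gives
\begin{equation}
\label{eq:grad}
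\sum_{k\in B}\psi_k'(s^k)\,(t^k-s^k)=0 .
\end{equation}
Let $Y$ be the closure of the projection of $W$ on the coordinates in $B$. By continuity, Eq.~(\ref{eq:grad}) holds for all $\bs,\bt\in Y$, and $Y$ is stable under $(\bs,\bt)\mapsto\bs+\mu(\bt-\bs)$. A closed set with this property is convex, since otherwise some segment would meet it only at its two endpoints. By Eq.~(\ref{eq:grad}), the function $\sum_{k\in B}\psi_k(s^k)$ has zero derivative along every segment of $Y$. It is thus constant on $Y$. In both cases $D$ is not irreducible.

\item[C)] Some common weight $\mu$ lies in $(0,1)$, and $W$ is stable under $(\bs,\bt)\mapsto\bs+\mu(\bt-\bs)$. As in part B), its closure is convex. This closure has nonempty interior in the affine hull of $W$. The polynomial $\sum_k\psi_k(t^k)-1$ vanishes on the closure, and hence on the whole affine hull. If $D$ is compact, so is $W$, which then equals its closure.
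\end{enumerate}

For the converse, convexity of $W$ shows that Eq.~(\ref{eq:main}) with a common weight vector takes its values in $D$. Its components therefore add up to 1, and C5 holds. Conditions C1--C3, and C4 for equal weights, follow directly from the formula. \epr

\end{document}
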